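\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\nabla \log}
\newcommand{\F}[2]{\operatorname{F}\!\left(#1\,\|\,#2\right)}
\newcommand{\KL}[2]{\operatorname{KL}\!\left(#1\,\|\,#2\right)}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Deterministic sampling without isoperimetry]{Score-based deterministic sampling without isoperimetry or teleportation}
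\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Score-based transport modeling samples an unnormalized density $\pi$ by a deterministic flow whose score is learned from its own particles. Its guarantees rest on a log-Sobolev inequality, and it needs exponential time to correct the weights of separated modes. We add a second network, a denoiser trained on the same particles, and prove that the resulting flow approximates every target with Lipschitz score in time polynomial in the dimension, the smoothness, the radius of the target and the inverse accuracy. The flow uses only $\nabla\log\pi$. No particle is reweighted, duplicated or killed, and the total kinetic energy is polynomially bounded. The guarantee is stable under score-matching errors measured on the training distributions. If a preliminary search underweights the target by a factor of at most $M$, then the time is polynomial in $\log M$, and a loss of $1/M$ suffices up to polynomial factors. We show that this dependence of the loss on $M$ is optimal.
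\end{abstract}

\maketitle

\section{Introduction}
Diffusion generative modeling (DGM) \cite{song} is not slowed down by multimodality. Once the scores of the noised data are known in mean square, it samples in polynomial time under smoothness and moment assumptions alone \cite{chen}. When the target $\pi$ is specified by $\score\pi$ and there are no data, these scores cannot be regressed directly. Ilin, Sushko and Hu \cite{ilin} proposed to learn instead the score of the sampler's own law $f_t$, by Score-Based Transport Modeling (SBTM) \cite{boffi,maoutsa}, and to integrate the gradient flow of relative entropy or an annealed version of it:
\begin{align}
\dot X_t&=\score\pi(X_t)-\score f_t(X_t),\label{eq:gf}\tag{GF ODE}\\
\dot X_t&=a_t\score\pi(X_t)+(1-a_t)\score f_0(X_t)-\score f_t(X_t).\label{eq:ann}\tag{annealed ODE}
\end{align}
They proved that score errors enter the entropy dissipation additively, and deduced exponential convergence under a log-Sobolev inequality. The constant in that inequality is exponential in the height of the barriers between modes. The slowdown is real \cite{mcbride}, and it can persist under annealing \cite{chehab}. In \cite[Sections 3.3 and 4.3]{ilin} sampling is divided into discovering, weighting and approximating the modes, and it is left open whether tractable dynamics can weight even two distant Gaussians correctly without teleporting mass. We ask the general question: \textbf{Can a deterministic flow that sees only $\score\pi$, and learns only from its own particles, converge in polynomial time without isoperimetry and without teleportation?}

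{\bf Contributions.} We construct such a flow. Suppose that $\score\pi$ is $\beta$-Lipschitz and that all but $\delta$ of the mass of $\pi$ lies within distance $R/2\geq\sqrt d$ of the origin. With exact scores and a Gaussian initialization, our flow reaches total variation error $O(\delta)$ in time $\widetilde O(\beta^2R^8/\delta)$ with kinetic energy $\widetilde O(\beta R^2)$. Nothing is assumed about the number, shape or separation of the modes. With learned scores, the admissible loss is $1/M$ up to polynomial factors, where $M$ measures how well the modes have been discovered. In particular, an inverse-polynomial loss suffices to repair weights that are wrong by polynomial factors, in any dimension. The precise statement is Theorem \ref{thm:main}. We also show that the factor $1/M$ cannot be improved, and that the stochastic counterpart of the flow needs polynomially many time steps. In fixed dimension that counterpart runs at polynomial cost with no assumption on learning.

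{\bf Related work.} Known flows with barrier-independent rates either create and destroy mass \cite{lln,lsw} or use a diffusivity that is exponentially large on the barrier \cite{engquist}. Following the geometric annealing path exactly can require exploding velocities \cite{chemseddine}, and polynomial bounds for annealed Langevin dynamics assume a path of polynomial action \cite{guo}. Other polynomial guarantees require the noised scores of $\pi$ itself \cite{chen,wainwright}, or a mixture structure. In the second group, the components are translates of one density \cite{ge}, or samples with the correct weights are given \cite{klv}, or the sampler teleports between given warm starts using values of $\pi$ \cite{lsg}. To our knowledge, no earlier flow driven by $\score\pi$ and by scores of its own samples has polynomial time and kinetic energy on all smooth targets.

Several ingredients have precedents. The update $q\mapsto q^{1-a}\pi^a$ is entropic mirror descent \cite{chopin}, which is usually implemented with importance weights \cite{dai,korba}. Filling a barrier with artificial mass goes back to umbrella sampling \cite{torrie}, and mixing in a broad density is a known remedy for the insensitivity of scores to mode weights \cite{zhang}. Qin and Risteski \cite{qin} proved a polynomial Poincar\'e inequality for a Gaussian mixture augmented by a continuous noise level. Our Theorem \ref{thm:pi} is an inequality of this kind for arbitrary measures. The use of a warm start to tolerate mean-square score errors appears in \cite{llt}.

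{\bf Organization.} Section \ref{sec:alg} describes the algorithm. Section \ref{sec:conv} contains the convergence theorem, the lower bound and the time discretization. Section \ref{sec:ex} applies them to three classes of targets, and Section \ref{sec:end} states what remains open.

\section{Deterministic sampling algorithm}\label{sec:alg}
Let particles with law $f_t$ move with velocity $v_t$. We measure teleportation by the kinetic energy $\int_0^T\E_{f_t}\|v_t\|^2\d t$, which for \eqref{eq:gf} is at most $\KL{f_0}{\pi}$. If $\|\nabla\phi\|\leq\mathbf 1_G$, then by Cauchy--Schwarz
\[
|\E_{f_T}\phi-\E_{f_0}\phi|^2\leq\int_0^Tf_t(G)\d t\;\int_0^T\E_{f_t}\|v_t\|^2\d t .
\]
Take for $G$ a slab separating two modes. A flow that corrects their weights with polynomial time and energy must keep an inverse-polynomial mass in $G$, however small $\pi(G)$ is. Our algorithm puts this mass there on purpose.

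\subsection{Bridged Score-Based Transport Modeling}
Let $\gamma$ be the density of $\N(0,I_d)$. The \emph{bridge} $\Br\mu$ of a probability measure $\mu$ is the density of
\[
Y=(1-u)\bar X+u\xi,\qquad u\sim(1-2\eps)\,\delta_\sigma+\eps\operatorname{Unif}[\sigma,1]+\eps\,\delta_1 .
\]
Here $X\sim\mu$, $\xi\sim\gamma$ and $u$ are independent, and $\bar X$ is the projection of $X$ onto the ball $\{\|x\|\leq R\}$. The parameters $\eps$ and $\sigma$ are small. Most points are barely perturbed, and the others connect every part of $\mu$ to $\gamma$.

The algorithm runs in $N$ stages of length $\tau$. Put $t_k=k\tau$ and $T=N\tau$. It keeps a buffer $\mu_k$ of training points. The initial buffer $\mu_0$ may be $\gamma$ or the output of any preliminary search. For $0\leq k<N$ and $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:flow}\tag{B-SBTM}
\begin{aligned}
&\dot X_t=v_t(X_t):=a\score\pi(X_t)+(1-a)r_k(X_t)-s_t(X_t),\qquad X_0\sim\gamma,\\
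&q_k=\Br\mu_k,\qquad \mu_{k+1}=(1-\eps)f_{t_{k+1}}+\eps\mu_k .
\end{aligned}
\end{equation}
The networks $s_t$ and $r_k$ approximate $\score f_t$ and $\score q_k$. As in \cite[Theorem 3.2]{ilin}, we regard them as given vector fields, and $f_t$ is the actual law of $X_t$. With $L(s,f)=\E_f\|s-\score f\|^2$, the total loss is
\[
\Loss=\int_0^TL(s_t,f_t)\d t+\tau\sum_{k<N}L(r_k,q_k).
\]
Up to additive constants, $L(s,f_t)$ equals $\E_{f_t}(\|s\|^2+2\nabla\cdot s)$ \cite{hyv} and $L(r,q_k)$ equals $\E\|r(Y)+\xi/u\|^2$ \cite{vincent}. Each network is therefore judged on the distribution it is trained on. In pseudocode:
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>draw the particles from $\gamma$ and the buffer from $\mu_0$\\
\>for $k=0,\dots,N-1$\\
\>\>fit $r$ to minimize the mean of $\|r((1-u)\bar X+u\xi)+\xi/u\|^2$ over the buffer\\
\>\>for time $\tau$\\
\>\>\>fit $s$ to the particles by score matching\\
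\>\>\>move the particles with velocity $a\score\pi+(1-a)r-s$\\
\>\>overwrite a fraction $1-\eps$ of the buffer with particle positions\\
\>return the particles
\end{tabbing}

\begin{remark}[Comparison with geometric annealing]
Stage $k$ is ordinary SBTM for the target
\[
\Pi_k\propto q_k^{1-a}\pi^a .
\]
If $q_k$ were $\Pi_{k-1}$, these targets would lie on the path used by \eqref{eq:ann}. The difference is that each stage rebuilds the bridge before the repeated tilting can deplete it.
\end{remark}

\subsection{Assumptions and parameters}\label{sec:par}
The target $\pi$ is a smooth positive probability density on $\R^d$. We fix $\beta\geq1$, $0<\delta\leq1/16$, $R\geq2\sqrt d$ and $M\geq1$ such that
\begin{equation}\label{eq:assume}
\|\nabla^2\log\pi\|_{\rm op}\leq\beta,\qquad \pi(\|x\|>R/2)\leq\delta,\qquad \int(\pi-M\mu_0)_+\leq\delta .
\end{equation}
When the last condition holds we say that $\mu_0$ \emph{covers $\pi$ at level $M$}. For $\mu_0=\gamma$ it holds automatically with polynomial $\log M$, see Section \ref{sec:all}. Let $\Lambda=\beta(R^2+\log M)$ and $\ell=\log(\Lambda/\delta)$, and set
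\begin{equation}\label{eq:par}
a=\frac1{C_0\Lambda\ell},\qquad\eps=a\delta,\qquad\sigma=\eps^2,\qquad N=\Big\lceil\frac\ell a\Big\rceil,\qquad\tau=\frac{C_0R^2}{\eps}\log\frac M\eps .
\end{equation}
Here $C_0$ is a large universal constant, fixed last. The letter $C$ denotes universal constants independent of $C_0$, and $\widetilde O$ hides powers of $\ell$. We have not optimized any exponent. Since $\eps\leq1/C_0$, we may always assume $C\eps\leq1$. From \eqref{eq:par},
\begin{equation}\label{eq:sizes}
\log\frac1\eps\leq(2+\log C_0)\ell,\qquad \max\Big\{C_0R^2,\ \log\frac M\eps\Big\}\leq\frac1\eps,\qquad N\leq\eps^{-2},\qquad\tau\leq\eps^{-3}.
\end{equation}
We write $\eta=\eps^{50}/M$ for the size of negligible terms.

We require $\|r_k(y)+y\|\leq\eps^{-3}$. The exact score satisfies this by Lemma \ref{lem:bridge}. We also assume the following qualitative regularity: inside each stage, $f_t$ is a positive classical solution of $\partial_tf_t+\nabla\cdot(f_tv_t)=0$; the curve $f_t$ is continuous in $L^1$; and the kinetic energy is finite. This holds for smooth networks of linear growth. It also holds for exact scores, since $f_t$ then solves a linear Fokker--Planck equation with smooth Lipschitz drift and is transported by $v_t$ \cite[Proposition 8.1.8]{ags}.

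\section{Convergence analysis}\label{sec:conv}
\textbf{Why does \eqref{eq:flow} not feel the barriers of $\pi$?} Theorem \ref{thm:pi} shows that every stage target has a polynomial Poincar\'e constant, whatever the buffer contains. Theorem \ref{thm:stage} deduces that the law at the end of a stage almost dominates the stage target. Theorem \ref{thm:weights} shows that the logarithm of the covering level then contracts from one stage to the next. Theorem \ref{thm:main} combines the three.

\subsection{Isoperimetry of the bridge}
We first record what smoothness gives. Integrating $\pi(x+y)\geq\pi(x)\exp(\langle\score\pi(x),y\rangle-\beta\|y\|^2/2)$ in $y$ bounds $\pi$. Integrating it in $x$ shows that $\score\pi$ is sub-Gaussian under $\pi$. Thus
\begin{equation}\label{eq:smooth}
\pi\leq\beta^{d/2}\gamma(0),\qquad\E_\pi\|\score\pi\|^2\leq\beta d .
\end{equation}
By Markov's inequality, $\|\score\pi(x)\|\leq2\sqrt{\beta d}\leq\beta R$ at some point with $\|x\|\leq R/2$. Hence $\|\score\pi(0)\|\leq2\beta R$. Let $W=a\log(\gamma/\pi)+\text{const}$, with $W(0)=0$. Then
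\begin{equation}\label{eq:W}
\|\nabla^2W\|_{\rm op}\leq2a\beta,\qquad\|\nabla W(y)\|\leq2a\beta(R+\|y\|),\qquad|W(y)|\leq a\beta(R+\|y\|)^2 .
\end{equation}

\begin{lemma}\label{lem:bridge}
For every probability measure $\mu$, the function $\rho=\Br\mu/\gamma$ satisfies
\[
\eps\leq\rho\leq\eps e^{1/a},\qquad\|\score\rho\|\leq\eps^{-3},\qquad\|\nabla^2\log\rho\|_{\rm op}\leq\eps^{-6}.
\]
\end{lemma}
\begin{proof}
We have $\rho=\E\kappa$, where $\kappa$ is the density of $\N((1-u)\bar X,u^2I_d)$ divided by $\gamma$. The atom $u=1$ gives $\rho\geq\eps$. The function $\log\kappa$ is a quadratic with Hessian $-(u^{-2}-1)I_d$ and maximum
\[
d\log\frac1u+\frac{(1-u)\|\bar X\|^2}{2(1+u)}\leq H:=d\log\frac1\sigma+\frac{R^2}2 .
\]
By \eqref{eq:sizes}, $H+\log(1/\eps)\leq2R^2\log(1/\eps)\leq1/a$, which gives the upper bound on $\rho$. The same description of $\log\kappa$ gives $\|\score\kappa\|^2\leq2\sigma^{-2}(H-\log\kappa)$. By convexity of $\kappa\log\kappa$,
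\[
\E\Big[\frac\kappa\rho\,\|\score\kappa\|^2\Big]\leq\frac2{\sigma^2}(H-\log\rho)\leq\frac2{a\sigma^2}\leq\eps^{-6}.
\]
Under the weights $\kappa/\rho$, the vector $\score\rho$ is the mean of $\score\kappa$. The matrix $\nabla^2\log\rho$ is the covariance of $\score\kappa$ plus the mean of $\nabla^2\log\kappa$, and the latter lies between $-\sigma^{-2}I_d$ and $0$. Both derivative bounds follow.
\end{proof}

\begin{theorem}[Every stage target is isoperimetric]\label{thm:pi}
Let $\mu$ be any probability measure, $q=\Br\mu$ and $\Pi\propto q^{1-a}\pi^a$. Then
\[
\Var_\Pi(h)\leq\frac{CR^2}\eps\,\E_\Pi\|\nabla h\|^2\quad\text{for all }h\in H^1(\Pi),\qquad\text{and}\qquad C^{-1}qe^{-W}\leq\Pi\leq Cqe^{-W}.
\]
\end{theorem}

\begin{remark}
The measure $\mu$ may be empirical, or the output of a badly trained network. Errors in earlier stages therefore cannot spoil the isoperimetry of later ones.
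\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:pi}]
By density we may take $h$ smooth and compactly supported. Fix $\|x\|\leq R$ and $u\in[\sigma,1]$. Put $Y=(1-u)x+u\xi$, $\omega=e^{-W(Y)}$ and $\zeta=2R+\|\xi\|$. By \eqref{eq:W},
\[
|W(Y)|\leq a\beta\zeta^2,\qquad\|\nabla W(Y)\|\leq2a\beta\zeta,\qquad\|\partial_uY\|=\|\xi-x\|\leq\zeta .
\]
Since $\zeta^2\leq8R^2+2\|\xi\|^2$, $d\leq R^2$ and $a\beta R^2\leq1/C_0$, we have $\E e^{2a\beta\zeta^2}\leq C$. Jensen's inequality and Cauchy--Schwarz then give
\[
C^{-1}\leq\E\omega\leq C,\qquad\E[\omega\zeta^2]\leq CR^2,\qquad\E[\omega\zeta^4]\leq CR^4 .
\]
Let $\bar h(x,u)=\E[\omega h(Y)]/\E\omega$ and $J(x,u)=\E[\omega\|\nabla h(Y)\|^2]$. The law of $Y$ tilted by $\omega$ has a potential with Hessian at least $u^{-2}-2a\beta\geq1/2$. By the Bakry--\'Emery criterion \cite{bgl},
\[
\E[\omega(h(Y)-\bar h(x,u))^2]\leq2J(x,u).
\]
Differentiating in $u$ and using Cauchy--Schwarz, we obtain
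\[
|\partial_u\bar h|=\frac{\big|\E\big[\omega\,\langle\nabla h(Y)-(h(Y)-\bar h)\nabla W(Y),\,\xi-x\rangle\big]\big|}{\E\omega}\leq C(R+a\beta R^2)\sqrt J\leq CR\sqrt J .
\]
The value $h_1=\bar h(x,1)$ does not depend on $x$. Consequently
\[
\E[\omega(h(Y)-h_1)^2]\leq2J(x,u)+CR^2\int_\sigma^1J(x,u')\d u' .
\]
Now average over $x=\bar X$ and $u$. The law of $u$ dominates $\eps$ times Lebesgue measure on $[\sigma,1]$, so
\[
\int(h-h_1)^2qe^{-W}\leq\Big(2+\frac{CR^2}\eps\Big)\int\|\nabla h\|^2qe^{-W},\qquad C^{-1}\leq\int qe^{-W}\leq C .
\]
Finally $\Pi\propto\rho^{-a}qe^{-W}$, and $\rho^{-a}$ varies by a factor of at most $e$ by Lemma \ref{lem:bridge}. This proves the two-sided bound, and with it the Poincar\'e inequality.
\end{proof}

The two-sided bound makes each stage a warm start for the next. This is why the buffer retains a fraction of its old points.

\begin{lemma}\label{lem:warm}
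There is a universal constant $C_1\geq1$ such that, with $A=C_1/\eps$,
\begin{gather*}
\Pi_k\leq A\Pi_{k+1},\qquad\int\min(\gamma,A\Pi_0)\geq1-\eta,\qquad\KL{\gamma}{\Pi_0}\leq\log A+C,\\
\E_{\Pi_k}\|r_k-\score q_k\|^2\leq CL(r_k,q_k)+C\eps^{-6}\eta .
\end{gather*}
\end{lemma}
\begin{proof}
The first bound follows from $q_{k+1}\geq\eps q_k$ and Theorem \ref{thm:pi}. With $\zeta$ as above, $\E e^{\zeta^2/8}\leq e^{R^2}2^{d/2}\leq e^{2R^2}$. Hence, by \eqref{eq:sizes} and for $C_0$ large,
\begin{equation}\label{eq:tail}
\E\big[e^{a\beta\zeta^2};\,a\beta\zeta^2>1\big]\leq\exp\Big(2R^2-\frac1{16a\beta}\Big)\leq\exp\Big(-\frac{C_0}{32}(\ell+\log M)\Big)\leq\eta .
\end{equation}
In particular $\gamma(W>1)\leq\eta$. Since $\Pi_0\geq C^{-1}\eps\gamma e^{-W}$ and $\E_\gamma|W|\leq C$, the second and third bounds follow. For the last, use $\Pi_k\leq Cq_k$ on $\{|W|\leq1\}$. On the complement use $\|r_k-\score q_k\|\leq2\eps^{-3}$ and \eqref{eq:tail}.
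\end{proof}

\subsection{Dissipation within a stage}
Applying the entropy estimate of \cite{ilin} directly would require $r_k$ to be accurate under $f_t$, whereas it is trained under $q_k$. We therefore follow only the part of the law that is dominated by the stage target, and we bound the law only from below. For $\theta>0$ define
\[
m_k=\int\min(f_{t_k},A\Pi_k),\qquad\Delta_k(\theta)=\int\big((m_k-\theta)\Pi_k-f_{t_{k+1}}\big)_+ .
\]
Since $\Pi_k\leq A\Pi_{k+1}$, we have $m_{k+1}\geq m_k-\theta-\Delta_k(\theta)$. Since also $m_0\geq1-\eta$,
\begin{equation}\label{eq:mass}
m_k-\theta\geq1-\eta-N\theta-\sum_{j<N}\Delta_j(\theta),\qquad0\leq k<N .
\end{equation}
On $[t_k,t_{k+1}]$ let $p_t$ solve the exact equation
\[
\partial_tp_t=\nabla\cdot\Big(p_t\score\frac{p_t}{\Pi_k}\Big),\qquad p_{t_k}=\min(f_{t_k},A\Pi_k).
\]
The ratio $p_t/\Pi_k$ evolves by the Langevin semigroup of $\Pi_k$. Hence $p_t$ is smooth and positive for $t>t_k$, has mass $m_k$, and satisfies $p_t\leq A\Pi_k$. By Theorem \ref{thm:pi},
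\begin{equation}\label{eq:mix}
\int\frac{(p_{t_{k+1}}-m_k\Pi_k)^2}{\Pi_k}\leq A\exp\Big(-\frac{2\eps\tau}{CR^2}\Big)\leq A\eta .
\end{equation}

\begin{theorem}[Small loss guarantees domination]\label{thm:stage}
For $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:onesided}
\int\frac{(p_t-f_t)_+^2}{p_t}\leq\Err_k:=\int_{t_k}^{t_{k+1}}L(s_{t'},f_{t'})\d t'+A\tau\,\E_{\Pi_k}\|r_k-\score q_k\|^2 .
\end{equation}
Moreover, with $\Loss'=\Loss+\eps^{39}/M$,
\begin{equation}\label{eq:sums}
\sum_{k<N}\Err_k\leq\frac{C\Loss'}\eps,\qquad\sum_{k<N}\Delta_k(\theta)\leq\frac{C\Loss'}{\eps^2\theta}.
\end{equation}
\end{theorem}
\begin{proof}
Drop the indices. The velocity of $p$ is $w=\score(\Pi/p)$, and that of $f$ is
\begin{equation}\label{eq:e}
v=\score\frac\Pi f+\mathsf e,\qquad\mathsf e=(1-a)(r-\score q)-(s-\score f).
\end{equation}
Let $z=f/p$ and $\Phi(z)=(1-z)_+^2$, so that $v-w=\mathsf e-\score z$. We have
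\[
\partial_t\big(p\Phi(z)\big)=-\big(\Phi(z)-z\Phi'(z)\big)\nabla\cdot(pw)-\Phi'(z)\nabla\cdot(fv).
\]
Both coefficients are bounded Lipschitz functions of $z\geq0$. The fluxes $fv$ and $pw=-\Pi\nabla(p/\Pi)$ are integrable in space and time. We may therefore integrate by parts against a cutoff and let the cutoff increase to $1$. In time-integrated form this gives
\[
\frac{\d}{\d t}\int p\,\Phi(z)=\int p\,\Phi''(z)\big(z\langle\nabla z,\mathsf e\rangle-\|\nabla z\|^2\big)\leq\frac12\int_{\{z<1\}}pz^2\|\mathsf e\|^2\leq\frac12\int\min(f,p)\|\mathsf e\|^2 .
\]
The right side is at most $L(s,f)+A\,\E_\Pi\|r-\score q\|^2$. Also $\int p\,\Phi(z)\leq\int(p-f)_+\to0$ as $t\downarrow t_k$. This proves \eqref{eq:onesided}. The first bound in \eqref{eq:sums} follows from Lemma \ref{lem:warm} and $T\leq\eps^{-5}$.

At time $t_{k+1}$, split
\begin{equation}\label{eq:split}
\Delta_k(\theta)\leq\int\Big(m_k\Pi-p-\frac\theta2\Pi\Big)_++\int\Big(p-f-\frac\theta2\Pi\Big)_+ .
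\end{equation}
Apply $(x-\theta/2)_+\leq x_+^2/(2\theta)$ to the densities with respect to $\Pi$. By \eqref{eq:mix} the first integral is at most $A\eta/(2\theta)$. By \eqref{eq:onesided} and $p\leq A\Pi$ the second is at most $A\Err_k/(2\theta)$. Summing over $k$ proves the second bound in \eqref{eq:sums}.
\end{proof}

\subsection{Mode weighting}
The next statement does not depend on how the particles move inside a stage.

\begin{theorem}[Domination guarantees correct weights]\label{thm:weights}
If $\sum_{k<N}\Delta_k(\eps^3)\leq\eps/M$, then $\TV(f_T,\pi)\leq16\delta$.
\end{theorem}
\begin{proof}
Let $\bar\pi=\chi\pi$, where $\chi(x)=\min\{1,(2-2\|x\|/R)_+\}$. This function is supported in the ball of radius $R$ and has mass at least $1-\delta$. The mass left uncovered by a measure $\mu$ at level $e^c$ is
\[
D(\mu,c)=\int(\bar\pi-e^c\mu)_+ .
\]
It is non-increasing in $c$. We follow it through the four operations of a stage.

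\emph{Bridging.} Let $S$ be the Markov kernel $x\mapsto(1-\sigma)x+\sigma\xi$, acting on measures, and let $\nu=\min(\bar\pi,e^c\mu)$. The projection onto the ball does not move $\nu$, and $e^{3\eps}(1-2\eps)\geq1$. Hence $e^{c+3\eps}\Br\mu\geq S\nu$, and
\[
D(\Br\mu,c+3\eps)\leq\|\bar\pi-S\nu\|_1\leq D(\mu,c)+\|\bar\pi-S\bar\pi\|_1 .
\]
By \eqref{eq:smooth}, $\|\nabla\bar\pi\|_1\leq\sqrt{\beta d}+1\leq\sqrt\beta R$. Since $S$ is a dilation followed by a Gaussian convolution,
\[
\|\bar\pi-S\bar\pi\|_1\leq\log\frac1{1-\sigma}\,\|\nabla\cdot(x\bar\pi)\|_1+\sigma\|\nabla\bar\pi\|_1\leq5\sigma\beta R^2\leq\frac\delta N .
\]

\emph{Tilting.} By H\"older's inequality $\int q_k^{1-a}\pi^a\leq1$. Therefore
\[
e^{(1-a)c}\,\Pi_k\geq(e^cq_k)^{1-a}\pi^a\geq\min(e^cq_k,\bar\pi),\qquad\text{and so}\qquad D(\Pi_k,(1-a)c)\leq D(q_k,c).
\]

\emph{Transport.} By \eqref{eq:mass}, $m_k-\eps^3\geq1-3\eps\geq e^{-6\eps}$. Therefore
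\[
D(f_{t_{k+1}},c+6\eps)\leq D(\Pi_k,c)+e^{c+6\eps}\Delta_k(\eps^3).
\]

\emph{Buffer update.} Since $\mu_{k+1}\geq e^{-2\eps}f_{t_{k+1}}$, we have $D(\mu_{k+1},c+2\eps)\leq D(f_{t_{k+1}},c)$.

Set $c_0=\log M$ and $c_{k+1}=(1-a)c_k+11\eps$. Then $c_k\leq(1-a)^k\log M+11\delta$. Thus $e^{c_k}\leq2M$ for all $k$, and $c_N\leq e^{-\ell}\Lambda+11\delta=12\delta$. The four estimates give
\[
D(\mu_{k+1},c_{k+1})\leq D(f_{t_{k+1}},c_{k+1}-2\eps)\leq D(\mu_k,c_k)+\frac\delta N+2M\Delta_k(\eps^3).
\]
By \eqref{eq:assume}, $D(\mu_0,c_0)\leq\delta$. Summing yields $D(f_T,12\delta)\leq2\delta+2\eps\leq3\delta$. Finally,
\[
1-\TV(f_T,\pi)=\int\min(f_T,\pi)\geq e^{-12\delta}\int\min(e^{12\delta}f_T,\bar\pi)\geq e^{-12\delta}(1-4\delta)\geq1-16\delta.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}[Convergence without isoperimetry or teleportation]\label{thm:main}
In the setting of Section \ref{sec:par}, let $X_t$ follow \eqref{eq:flow}. If $\Loss\leq\eps^7/M$, then
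\[
\TV(f_T,\pi)\leq16\delta,\qquad\text{where}\quad T=\widetilde O\Big(\frac{\beta^2R^2(R^2+\log M)^2(1+\log M)}\delta\Big).
\]
If moreover $\Loss\leq\eps^{30}$, then
\[
\int_0^T\E\|\dot X_t\|^2\d t\leq CN\log\frac1\eps=\widetilde O\big(\beta(R^2+\log M)\big).
\]
Here $1/\eps=\widetilde O(\beta(R^2+\log M)/\delta)$.
\end{theorem}

\begin{remark}
The stages can multiply the mass of a mode by $M$. This factor multiplies the errors only once, and errors from different stages add. The reason is that the tilting step lowers the covering level without increasing the uncovered mass.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:sums}, $\sum_k\Delta_k(\eps^3)\leq C\eps^2/M\leq\eps/M$, so Theorem \ref{thm:weights} applies. The value of $T$ comes from \eqref{eq:par}.

Suppose now that $\Loss\leq\eps^{30}$. Taking $\theta=\eps^{15}$ in \eqref{eq:mass} and \eqref{eq:sums} gives $1-m_k\leq C\eps^{13}$, and also $\sum_k\Err_k\leq C\eps^{29}$. By \eqref{eq:onesided} and Cauchy--Schwarz,
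\[
\int(f_t-p_t)_+=1-m_k+\int(p_t-f_t)_+\leq1-m_k+\sqrt{\Err_k}\leq C\eps^{13}.
\]
Since $f_t\leq A\Pi_k+(f_t-p_t)_+$ and $\|r_k-\score q_k\|\leq2\eps^{-3}$, the error in \eqref{eq:e} satisfies
\[
\int_0^T\E_{f_t}\|\mathsf e_t\|^2\d t\leq2\sum_k\Err_k+C\,T\eps^{-6}\eps^{13}\leq1 .
\]
Thus $v_t$ and $\score(f_t/\Pi_k)=\mathsf e_t-v_t$ are square integrable against $f_t\d t$. As $\log\Pi_k$ has bounded Hessian, the chain rule for relative entropy \cite[Chapter 10]{ags} applies:
\[
\frac{\d}{\d t}\KL{f_t}{\Pi_k}=\E_{f_t}\langle v_t,\mathsf e_t-v_t\rangle\leq-\frac12\E_{f_t}\|v_t\|^2+\frac12\E_{f_t}\|\mathsf e_t\|^2 .
\]
Replacing $\Pi_k$ by $\Pi_{k+1}$ raises the relative entropy by at most $\log A$. The kinetic energy is therefore at most $2\KL{\gamma}{\Pi_0}+2N\log A+1$, and Lemma \ref{lem:warm} finishes the proof.
\end{proof}

\subsection{Necessary accuracy}
The factor $1/M$ is the price of mode discovery, and it is not specific to our flow. Call a \emph{score-based rule} any velocity of the form $V_t(x,\score\pi(x),(f_{t'})_{t'\leq t})$ that is $1$-Lipschitz in its second argument. It may depend on the past laws in any way. Examples are \eqref{eq:gf}, \eqref{eq:ann} with $a_t\in[0,1]$, and \eqref{eq:flow} with exact scores.

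\begin{theorem}\label{thm:lower}
Let $5\leq j\leq d$ and $M=2^j$. Consider a score-based rule that has a solution on $[0,T]$ for the target $\gamma$. There are a smooth target $\pi\leq M\gamma$ with $\|\nabla^2\log\pi\|_{\rm op}\leq Cj^4$ and a flow $(f_t,v_t)$, with the same initial law, such that
\[
\int_0^T\E_{f_t}\big\|v_t-V_t\big(\cdot,\score\pi,(f_{t'})_{t'\leq t}\big)\big\|^2\d t\leq\frac{Cj^5T}M\qquad\text{and}\qquad\TV(f_T,\pi)\geq\frac14 .
\]
\end{theorem}

\begin{remark}
Take $j=d$, $\mu_0=\gamma$ and $\delta=1/100$. Since $\pi\leq2^d\gamma$, we may take $R=C\sqrt d$, so $T$ and $1/\eps$ in Theorem \ref{thm:main} are polynomial in $d$. The velocity error can be absorbed into $s_t$. Hence the factor $1/M$ in that theorem cannot be replaced by $M^{-c}$ with $c<1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\phi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. For $b\in\{-1,1\}^j$ set
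\[
O_b=\{x:b_ix_i>0\text{ for }i\leq j\},\qquad\psi_b(x)=(\log M)\prod_{i\leq j}\phi(jb_ix_i),\qquad\pi_b\propto\gamma e^{\psi_b}.
\]
Then $\pi_b\leq M\gamma$, $\|\nabla^2\psi_b\|_{\rm op}\leq Cj^4$ and $\|\nabla\psi_b\|^2\leq Cj^5\mathbf 1_{O_b}$. The set where $e^{\psi_b}=M$ has Gaussian measure at least $2^{-j}(1-0.4/j)^j\geq0.6/M$. Hence $\pi_b(O_b)\geq0.6/1.6=3/8$.

Let $(f_t,v_t)$ be the solution for the target $\gamma$. Viewed as a run for the target $\pi_b$, it has velocity error at most $\|\nabla\psi_b\|$. The $M$ sets $O_b$ are disjoint, so
\[
\sum_b\int_0^T\E_{f_t}\|\nabla\psi_b\|^2\d t\leq Cj^5T,\qquad\sum_bf_T(O_b)\leq1 .
\]
For some $b$, both terms are at most three times their averages. For this $b$ we have $\TV(f_T,\pi_b)\geq3/8-3/32>1/4$.
\end{proof}

\subsection{Discrete time}
Continuous time can be shortened artificially by making a flow stiff. To show that this is not what happens here, we replace $-s_t$ by Brownian noise and discretize. For a step $h$ dividing $\tau$, stage $k$ becomes
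\begin{equation}\label{eq:em}
X_{t+h}=X_t+h\,\hat b(X_t)+\sqrt2\,(B_{t+h}-B_t),\qquad\hat b=a\score\pi+(1-a)r_k .
\end{equation}
The initial law and the buffers are defined as before. Now $\Loss=\tau\sum_kL(r_k,q_k)$, and we omit the term with $s_t$ from $\Err_k$.

\begin{theorem}\label{thm:discrete}
If $h\leq\eps^{30}$ and $\Loss\leq\eps^{15}/M$, then the law $f_T$ produced by \eqref{eq:em} satisfies $\TV(f_T,\pi)\leq16\delta$. Thus $N=\widetilde O(\Lambda)$ denoising regressions and $\operatorname{poly}(\Lambda/\delta)$ evaluations of $\score\pi$ per particle suffice.
\end{theorem}
\begin{proof}
We verify the hypothesis of Theorem \ref{thm:weights} using \eqref{eq:split} with $\theta=\eps^3$. The first integral there is unchanged. Let $P$ be the path measure of the Langevin diffusion with drift $b=\score\Pi_k$ started from $p_{t_k}$. Let $Q$ be that of the continuous interpolation of \eqref{eq:em}, started from the same measure. Both have mass $m_k\leq1$. The final marginal of $Q$ is at most $f_{t_{k+1}}$, and $\theta\Pi_k/2\geq\eps^5p_{t_{k+1}}$. So the second integral in \eqref{eq:split} is at most
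\[
\sup_E\big[(1-\eps^5)P(E)-Q(E)\big]\leq P\Big(\log\frac{\d P}{\d Q}>\eps^5\Big).
\]
Both drifts have linear growth, so Girsanov's theorem applies. Write $\underline t$ for the last grid point before $t$. Under $P$ we have $\log(\mathrm dP/\mathrm dQ)=Z+U/4$, where $U=\int_{t_k}^{t_{k+1}}\|b(X_t)-\hat b(X_{\underline t})\|^2\d t$ and $Z$ is a stochastic integral with quadratic variation $U/2$. The exponential martingale inequality and \eqref{eq:sizes} give
\[
P\big(Z+U/4>\eps^5,\ U\leq\eps^{12}\big)\leq\exp(-\eps^{-2}/4)\leq\eta .
\]
By Lemma \ref{lem:bridge} and \eqref{eq:W}, $b$ is $2\eps^{-6}$-Lipschitz. Hence $U\leq2U_1+2U_2$ with
\[
U_1=\int\|b-\hat b\|^2(X_{\underline t})\d t,\qquad U_2=4\eps^{-12}\int\|X_t-X_{\underline t}\|^2\d t .
\]
The measure $P$ is at most $A$ times the stationary path law. Markov's inequality therefore gives $P(U_1>\eps^{12}/4)\leq4\eps^{-12}\Err_k$.

For $U_2$ we use the forward--backward decomposition of \cite{lz}. In stationarity, subtracting the equation of the reversed process from that of the forward process cancels the drift. This writes $X_t-X_{\underline t}$ as the average of two vectors with law $\N(0,2(t-\underline t)I_d)$. By convexity, $\E\exp(\|X_t-X_{\underline t}\|^2/(8h))\leq2^{d/2}$. If $U_2>\eps^{12}/4$, the time average of the exponent exceeds $\eps^{24}/(128\tau h)\geq\eps^{-2}$. Jensen's inequality in time then gives $P(U_2>\eps^{12}/4)\leq A2^{d/2}\exp(-\eps^{-2})\leq\eta$.

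Altogether $\Delta_k(\eps^3)\leq C\eps^{-4}\eta+4\eps^{-12}\Err_k$. The first bound in \eqref{eq:sums} uses only Lemma \ref{lem:warm} and still holds. Hence $\sum_k\Delta_k(\eps^3)\leq C\eps^{-13}\Loss'\leq\eps/M$.
\end{proof}

\section{Examples}\label{sec:ex}
We compute the covering level for three choices of the initial buffer.

\subsection{Arbitrary smooth target}\label{sec:all}
\begin{corollary}\label{cor:all}
Let $\pi$ satisfy the first two conditions in \eqref{eq:assume}, and take $\mu_0=\gamma$ and $M=\beta^{d/2}e^{R^2/8}$. With exact scores, \eqref{eq:flow} reaches $\TV(f_T,\pi)\leq16\delta$ in time $\widetilde O(\beta^2R^8/\delta)$ with kinetic energy $\widetilde O(\beta R^2)$.
\end{corollary}
\begin{proof}
By \eqref{eq:smooth}, $\pi\leq M\gamma$ on $\{\|x\|\leq R/2\}$. Also $\log M\leq R^2(1+\log\beta)$. Apply Theorem \ref{thm:main} with $\Loss=0$.
\end{proof}
The energy is within logarithmic factors of that of \eqref{eq:gf} for the single Gaussian $\N(x_0,\beta^{-1}I_d)$ with $\|x_0\|=R/4$, which is of order $\beta R^2$. The corollary is consistent with the exponential query lower bound of \cite{he}, because the tolerated loss is exponentially small here.

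\subsection{Mixtures in high dimension}
A polynomial covering level is obtained by starting where plain SBTM stalls. It is known that small relative Fisher information $\F{f}{\pi}=\E_f\|\score(f/\pi)\|^2$ expresses equilibrium within each mode; see \cite{bal} and the discussion in \cite{cw}. We need the following one-sided form.

\begin{lemma}\label{lem:mixture}
Let $\pi=\sum_iw_i\pi_i$, where each $\pi_i$ has Poincar\'e constant at most $\alpha$. Let $\hat w_i=\E_{\mu_0}[w_i\pi_i/\pi]$ be the weight that the density $\mu_0$ gives to component $i$. If $\hat w_i\geq4w_i/M$ for all $i$ and $\F{\mu_0}{\pi}\leq2\delta/(\alpha M)$, then $\mu_0$ covers $\pi$ at level $M$.
\end{lemma}
\begin{proof}
Let $g=\sqrt{\mu_0/\pi}$, so that $\E_{\pi_i}g^2=\hat w_i/w_i\geq4/M$. We claim that $\pi_i(g^2<1/M)\leq2M\Var_{\pi_i}(g)$. This is trivial if the variance is at least $1/M$. Otherwise $\E_{\pi_i}g\geq\sqrt{3/M}$, and the claim follows from Chebyshev's inequality. Therefore
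\[
\int(\pi-M\mu_0)_+\leq\pi(g^2<1/M)\leq2M\alpha\,\E_\pi\|\nabla g\|^2=\tfrac12M\alpha\F{\mu_0}{\pi}\leq\delta.\qedhere
\]
\end{proof}

Run plain SBTM from $\gamma$ for time $T_0$ with time-averaged loss $\bar L$, and let $\mu_0$ be the time-averaged law. By \cite[Theorem 3.2]{ilin}, relative entropy decays at rate at least $\frac12\operatorname F-\frac12L$. Convexity of the Fisher information then gives
\[
\F{\mu_0}{\pi}\leq\frac{2\KL{\gamma}{\pi}}{T_0}+\bar L .
\]
Moreover $\KL{\gamma}{\pi}\leq C\beta R^2$ by \eqref{eq:W}, since $\pi\geq\gamma/2$ somewhere in $\{\|x\|\leq R/2\}$. So the condition on $\operatorname F$ holds when $T_0=C\alpha M\beta R^2/\delta$ and $\bar L\leq\delta/(\alpha M)$.

Consequently, if this run gives every component an inverse-polynomial fraction of its true weight, then \eqref{eq:flow} corrects all the weights in polynomial time under an inverse-polynomial loss. The algorithm does not need to know the components or their number.

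\subsection{Fixed dimension and the Gaussian mixture}
In fixed dimension the denoiser can be written down. At stage $k$, draw $n$ independent points from $\mu_k$, using $\mu_0$ and fresh particles sent through the earlier stages of \eqref{eq:em}. Let $\hat\mu_k$ be their empirical measure, and take $r_k=\score\Br\hat\mu_k$. This is a ratio of sums of $n$ one-dimensional integrals.

\begin{corollary}\label{cor:fixed}
Let $\pi$ satisfy the first two conditions in \eqref{eq:assume}. Let $\mu_0$ be uniform on $[-R/2,R/2]^d$, and take $M=(\sqrt\beta R)^d$, $h\leq\eps^{30}$ and $n\geq M\eps^{-3d-28}$. With probability at least $1-\delta$ over the training points, $\TV(f_T,\pi)\leq16\delta$.
\end{corollary}
\begin{proof}
The covering condition follows from \eqref{eq:smooth}, and $r_k$ obeys the required bound by Lemma \ref{lem:bridge}. Condition on the earlier stages. Let $\rho_x=\Br\delta_x/\gamma$, $\rho=q_k/\gamma$ and $\hat\rho=\Br\hat\mu_k/\gamma$. Then
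\[
r_k-\score q_k=\frac{(\nabla\hat\rho-\nabla\rho)-(\hat\rho-\rho)\score\hat\rho}{\rho}.
\]
The function $\hat\rho$ is an average of $n$ independent copies of $\rho_X$ with $X\sim\mu_k$, and its mean is $\rho$. Applying Lemma \ref{lem:bridge} to $\hat\rho$ and to each $\rho_x$ gives
\[
\E L(r_k,q_k)\leq\frac{4\eps^{-6}}n\int\frac{\E\rho_X^2}\rho\,\gamma\leq\frac{4\eps^{-6}}n\int\sup_x\Br\delta_x(y)\d y .
\]
We have $\Br\delta_x(y)\leq\sigma^{-d}\gamma(0)\prod_i\exp(-(|y_i|-R)_+^2/2)$. The last integral is therefore at most $(2R/\sigma)^d\leq\eps^{-3d}$. Since $T\leq\eps^{-5}$, we get $\E\Loss\leq4\eps^{17}/M$. Markov's inequality and Theorem \ref{thm:discrete} complete the proof.
\end{proof}

Consider $\pi=\frac14\N(-m,1)+\frac34\N(m,1)$ with $m\geq1$. The case $m=4$ is the example of \cite[Section 4.3]{ilin}. A test function that is linear on $[-1,1]$ and constant on either side shows that the Poincar\'e constant is at least $C^{-1}e^{(m-1)^2/2}$. On the other hand, \eqref{eq:assume} holds for the uniform buffer with
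\[
\beta=m^2,\qquad R=2m+2\sqrt{2\log(2/\delta)},\qquad M=mR .
\]
The time, kinetic energy and inverse loss in Theorem \ref{thm:main} are then polynomial in $m$ and $1/\delta$. So are the numbers of particles and steps in Corollary \ref{cor:fixed}.

\section{Conclusion}\label{sec:end}
Score matching on a sampler's own particles is enough to remove isoperimetric assumptions. A small amount of heavy noise gives any law a polynomial Poincar\'e constant. Tilting the noised law slightly towards $\pi$ preserves this property and improves the mode weights. Alternating the two operations yields a deterministic flow with polynomial time and kinetic energy on every smooth target, and with the optimal dependence of the loss on the covering level.

As in the theory of DGM, the high-dimensional results reduce sampling to score estimation. We do not claim that the required loss can always be attained with polynomial resources, even when $M$ is polynomial. The deterministic flow is analyzed in continuous time, and our bounds on the numbers of steps and particles concern its stochastic counterpart. The exponents are far from practical, and we have not tested the method numerically.

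\end{document}
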